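# A short proof that the empirical Bayes filter mimics the oracle Wiener filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian signal of unknown smoothness $\beta_0$ is observed in white noise of intensity $\epsilon\to0$. Babenko and Belitser (2011) estimated $\beta_0$ by maximum marginal likelihood over a grid and substituted the estimate into the Wiener filter. They showed that the resulting pointwise risk is at most $4+o(1)$ times that of the oracle which knows $\beta_0$. We give a short, self-contained proof of their theorem. For the same filter, and under weaker assumptions, it yields the best possible factor $1+o(1)$. The likelihood ignores the signs of the observations, so the excess risk splits over the coordinates, and a rough bound on the smoothness estimator is then enough.

*Mathematics Subject Classification.* Primary 60G35, 62M20; Secondary 62C12.

*Key words and phrases.* Empirical Bayes, Hellinger affinity, oracle risk, sign symmetry, Wiener filter.

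## 1. Introduction

Consider the white noise model $dX(t)=f(t)\,dt+\epsilon\,dW(t)$, $t\in[0,1]$, in which the value $f(t_0)$ at a given point is to be recovered under quadratic loss as $\epsilon\to0$. In an orthonormal basis $\{\phi_i\}$ of $L_2[0,1]$, with $f=\sum_i\theta_i\phi_i$, the data become

$$X_i=\theta_i+\epsilon\xi_i,\qquad i\in\mathbb N, \tag{1}$$

with independent standard normal $\xi_i$. We take the signal to be random: the $\theta_i\sim\mathcal N(0,i^{-2\beta_0})$ are independent of each other and of the noise. The optimal estimator is the Wiener filter. It is only an oracle, because it depends on the unknown smoothness $\beta_0>1/2$.

For deterministic signals, pointwise adaptation to smoothness costs a logarithmic factor, as Lepski (1990) showed. Babenko and Belitser (2011, Theorem 3.1) proved that there is no such cost here: their empirical Bayes filter has at most $4+o(1)$ times the oracle risk. Belitser and Enikeeva (2008) had earlier treated the $L_2$ loss. Among later results, Knapik, Szabó, van der Vaart and van Zanten (2016) analysed the marginal likelihood estimator of smoothness for deterministic signals. Petit (2023) proved that, for noiseless interpolation of a periodic Matérn process, estimating the parameters does not change the mean integrated squared error asymptotically. We know of no other proof of the theorem of Babenko and Belitser.

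Their proof adds up the risks of all the filters that the smoothness estimator $\hat\beta$ is likely to select. It must therefore confine $\hat\beta$ to a bounded number of grid points, namely four, however fine the grid is. This is done by their Lemma 3.1. They omit its proof because of its length and refer to the argument for Lemma 2 of Belitser and Enikeeva (2008), a paper we describe here from their account.

We need no such lemma. Since $\hat\beta$ depends on the data only through the $X_i^2$, the cross terms in the excess risk vanish, and the number of grid points near $\beta_0$ no longer matters. It suffices to show that $\hat\beta-\beta_0$ is small compared with $1/\log(1/\epsilon)$. At this coarse scale, one application of Markov's inequality handles overestimation and underestimation together. No expansion of the likelihood or truncation of the risk series is required.

The tools themselves are classical. Markov's inequality for the square root of a likelihood ratio is used, for example, by Ibragimov and Khasminski (1981) and Wong and Shen (1995). Exponential bounds for smoothness selection with these priors appear in Belitser and Ghosal (2003) and Belitser and Enikeeva (2008). In mixed linear models, Kackar and Harville (1981, 1984) exploited the evenness of variance estimators and split the risk of a plug-in predictor into the oracle risk and an excess term. We use evenness in each coordinate separately.

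## 2. Preliminaries

Put $a_i=\phi_i(t_0)$ and assume, as Babenko and Belitser do, that $|a_i|\le1$. The symbols $P$ and $E$ refer to the joint law of $(X,\theta)$ under $\beta_0$. The risk of an estimator $T$ is $R(T)=E(T-f(t_0))^2$. For $\beta>1/2$ define

$$v_i(\beta)=\epsilon^2+i^{-2\beta},\qquad w_i(\beta)=\frac{i^{-2\beta}}{v_i(\beta)}=1-\frac{\epsilon^2}{v_i(\beta)},\qquad \tilde f_\beta=\sum_{i=1}^\infty a_iw_i(\beta)X_i .$$

Since $\sum_iw_i(\beta)<\infty$, the last series converges almost surely and in mean square. We abbreviate

$$N=\epsilon^{-1/\beta_0},\qquad v_i=v_i(\beta_0),\qquad w_i=w_i(\beta_0)=\frac1{1+(i/N)^{2\beta_0}} .$$

By (1), the $X_i\sim\mathcal N(0,v_i)$ are independent. Given $X$, the $\theta_i\sim\mathcal N(w_iX_i,\epsilon^2w_i)$ are independent. Hence the oracle is $\tilde f_{\beta_0}=E(f(t_0)\mid X)$, and its risk is

$$R_0=\epsilon^2\sum_{i=1}^\infty a_i^2w_i\le\epsilon^2N\int_0^\infty\frac{dx}{1+x^{2\beta_0}}=C_0\,\epsilon^{(2\beta_0-1)/\beta_0}, \tag{2}$$

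where $C_0=C_0(\beta_0)$ denotes the integral.

We control both the likelihood and the filter through the variance ratios

$$q_i(\beta)=\frac{v_i(\beta)}{v_i}=1+w_i\big(i^{2(\beta_0-\beta)}-1\big). \tag{3}$$

From now on $\epsilon<1$ is so small that $4/\log N\le\beta_0-1/2$. Let $g_i=i^{2/\log N}\ge1$. For $0<\eta\le1$, Bernoulli's inequality gives $g_i^\eta-1\le\eta g_i$, so

$$i^{2|\beta-\beta_0|}-1\le\eta g_i\qquad\text{whenever }|\beta-\beta_0|\le\eta/\log N. \tag{4}$$

Since $g_i^2=e^4(i/N)^{4/\log N}$, we have $w_ig_i\le w_ig_i^2\le e^4\min\{1,(N/i)^{\beta_0+1/2}\}$. Bounding a sum by an integral as in (2), we obtain

$$w_ig_i^2\le K,\qquad\sum_{i=1}^\infty w_ig_i\le KN,\qquad\text{where }K=e^4\,\frac{2\beta_0+1}{2\beta_0-1}. \tag{5}$$

## 3. Adaptive filtering by empirical Bayes

We use the grid of Babenko and Belitser,

$$S_\epsilon=\{1/2+\kappa_\epsilon+k\delta_\epsilon:\ k=0,1,\dots,M_\epsilon-1\},$$

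where $\kappa_\epsilon$ and $\delta_\epsilon$ are positive and tend to zero, and $M_\epsilon\delta_\epsilon\to\infty$. Our only further assumption is that

$$\delta_\epsilon=o\big(1/\log(1/\epsilon)\big)\qquad\text{and}\qquad\log M_\epsilon=o\big(\epsilon^{-1/\beta_0}\big). \tag{6}$$

Their estimator $\hat\beta$ maximizes over $S_\epsilon$ the marginal likelihood ratio of $\beta$ against a fixed reference value. Changing the reference value multiplies this ratio by a factor free of $\beta$. In the analysis we may therefore take it to be $\beta_0$:

$$\hat\beta=\arg\max_{\beta\in S_\epsilon}\Lambda(\beta),\qquad\Lambda(\beta)=\prod_{i=1}^\infty q_i(\beta)^{-1/2}\exp\Big\{\frac{X_i^2}{2v_i}\Big(1-\frac1{q_i(\beta)}\Big)\Big\}. \tag{7}$$

The product converges almost surely to a positive limit, because $\sum_i|q_i(\beta)-1|<\infty$. Ties have probability zero: for $\beta\ne\beta'$, with the other coordinates fixed, $\log\Lambda(\beta)-\log\Lambda(\beta')$ is a nonconstant affine function of $X_2^2$. Thus $\hat\beta$ is almost surely a function of $(X_i^2)_{i\in\mathbb N}$.

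The following rough bound is all we need about its accuracy.

**Lemma 3.1.** *Assume (6). For each fixed $\eta\in(0,1]$ there is $b=b(\eta)>0$ such that, for all sufficiently small $\epsilon$,*

$$P\big\{|\hat\beta-\beta_0|>\eta/\log N\big\}\le e^{-bN}.$$

*Proof.* For small $\epsilon$ we have $\delta_\epsilon\log N\le1$, and the grid contains a point $\beta_*\in[\beta_0-\delta_\epsilon,\beta_0]$. Since $q_i(\beta_*)\ge1$, all the exponential factors in $\Lambda(\beta_*)$ are at least one. Use $\log q\le q-1$ and then (3)–(5), with $\delta_\epsilon\log N$ in the role of $\eta$. This gives the nonrandom lower bound

$$\Lambda(\hat\beta)\ge\Lambda(\beta_*)\ge\exp\Big\{-\frac12\sum_{i=1}^\infty\big(q_i(\beta_*)-1\big)\Big\}\ge\exp\Big\{-\frac12KN\delta_\epsilon\log N\Big\}=:\lambda_\epsilon. \tag{8}$$

By (6), $\lambda_\epsilon=e^{-o(N)}$.

For a standard normal $Z$ and $u<1/2$ we have $Ee^{uZ^2}=(1-2u)^{-1/2}$. By independence and Fatou's lemma,

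$$E\sqrt{\Lambda(\beta)}\le\prod_{i=1}^\infty\rho\big(q_i(\beta)\big),\qquad\rho(q)=\Big(\frac{2\sqrt q}{1+q}\Big)^{1/2}.$$

The function $\rho$ is strictly increasing on $(0,1]$ and strictly decreasing on $[1,\infty)$, with $\rho(1)=1$.

Now let $\beta\in S_\epsilon$ satisfy $|\beta-\beta_0|>\eta/\log N$. For $N\ge9$ there are at least $N/2$ integers $i\in[\sqrt N,N]$. For each of them $w_i\ge1/2$ and $2|\beta-\beta_0|\log i\ge\eta$, so (3) gives

$$|q_i(\beta)-1|\ge(1-e^{-\eta})/2 .$$

For these $i$, therefore, $\rho(q_i(\beta))\le e^{-4b}$ with some $b>0$ depending only on $\eta$. The other factors are at most one, so $E\sqrt{\Lambda(\beta)}\le e^{-2bN}$. By (8) and Markov's inequality,

$$P\{\hat\beta=\beta\}\le P\{\Lambda(\beta)\ge\lambda_\epsilon\}\le\lambda_\epsilon^{-1/2}e^{-2bN}.$$

Sum over the at most $M_\epsilon$ such values of $\beta$. Since $M_\epsilon\lambda_\epsilon^{-1/2}=e^{o(N)}$, the lemma follows. $\square$

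The empirical Bayes filter is $\hat f=\tilde f_{\hat\beta}$. The next theorem says that its risk is asymptotically equal to that of the oracle.

**Theorem 3.1.** *Let $\beta_0>1/2$ and $|\phi_i(t_0)|\le1$ for all $i$, and let the grid satisfy (6). Then, as $\epsilon\to0$,*

$$R_0\le R(\hat f)\le(1+o(1))R_0\le(1+o(1))\,C_0\,\epsilon^{(2\beta_0-1)/\beta_0}.$$

*Remark 3.1.* This contains Theorem 3.1 of Babenko and Belitser (2011). They obtain the factor $4+o(1)$ assuming that $R_0\ge c\epsilon^\alpha$ for some $c,\alpha>0$, that $\delta_\epsilon=o(1/\log(1/\epsilon))$, and that

$$\kappa_\epsilon^{-1}M_\epsilon\exp\big\{-c_1\delta_\epsilon^2(\log(1/\epsilon))^2\epsilon^{-1/\beta_0}/2\big\}=o(\epsilon^\alpha),$$

where $c_1$ is the constant from their lemma. For small $\epsilon$, both $\kappa_\epsilon$ and the left-hand side are at most one. Hence

$$\log M_\epsilon\le\tfrac12c_1\big(\delta_\epsilon\log(1/\epsilon)\big)^2\epsilon^{-1/\beta_0}=o\big(\epsilon^{-1/\beta_0}\big).$$

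So their assumptions imply (6), whatever the value of $c_1$.

*Proof of Theorem 3.1.* Put $d_i=w_i(\hat\beta)-w_i$. Then $\hat f-\tilde f_{\beta_0}=\sum_ia_id_iX_i$, and the series converges in mean square because $\hat\beta$ takes finitely many values.

Replacing a single coordinate $X_i$ by $-X_i$ changes neither the law of $X$ nor $\hat\beta$. Hence $E(d_id_jX_iX_j)=0$ for $i\ne j$. The oracle's error is orthogonal to every square integrable function of $X$, so

$$R(\hat f)-R_0=E\big(\hat f-\tilde f_{\beta_0}\big)^2=\sum_{i=1}^\infty a_i^2\,E\big(d_i^2X_i^2\big). \tag{9}$$

Fix $\eta\in(0,1]$ and let $B=\{|\hat\beta-\beta_0|>\eta/\log N\}$. We bound each term of (9) separately on $B^c$ and on $B$.

Write $s_i=i^{2(\beta_0-\hat\beta)}$. By (3), $q_i(\hat\beta)$ lies between $1$ and $s_i$. On $B^c$ it follows from (3) and (4) that

$$|d_i|=\frac{\epsilon^2}{v_i}\,\frac{|q_i(\hat\beta)-1|}{q_i(\hat\beta)}\le\frac{\epsilon^2w_i}{v_i}\,\frac{|s_i-1|}{\min\{1,s_i\}}=\frac{\epsilon^2w_i}{v_i}\big(i^{2|\hat\beta-\beta_0|}-1\big)\le\frac{\eta\epsilon^2w_ig_i}{v_i}.$$

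Since $EX_i^2=v_i\ge\epsilon^2$, we get from (5) that

$$E\big(d_i^2X_i^2I_{B^c}\big)\le\eta^2\epsilon^2w_i^2g_i^2\le K\eta^2\,\epsilon^2w_i .$$

On $B$ we use only that $0\le w_i(\beta)\le\epsilon^{-2}/i$ for every $\beta>1/2$, whence $|d_i|\le\epsilon^{-2}/i$. As $EX_i^4=3v_i^2\le12$, the Cauchy–Schwarz inequality gives

$$E\big(d_i^2X_i^2I_B\big)\le\epsilon^{-4}i^{-2}\sqrt{12P(B)} .$$

Insert both bounds into (9). By (2), Lemma 3.1 and $\sqrt{12}\sum_ii^{-2}<6$, for all sufficiently small $\epsilon$,

$$0\le R(\hat f)-R_0\le K\eta^2R_0+6\epsilon^{-4}\exp\big\{-b\,\epsilon^{-1/\beta_0}/2\big\}. \tag{10}$$

If all the $a_i$ vanish, both risks are zero and there is nothing to prove. If some $a_j\ne0$, then $R_0\ge\epsilon^2a_j^2/(1+j^{2\beta_0})$, so the last term of (10) is $o(R_0)$. Thus $\limsup_{\epsilon\to0}R(\hat f)/R_0\le1+K\eta^2$. Letting $\eta\to0$ and using (2) completes the proof. $\square$

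*Remark 3.2.* Neither the constants in (10) nor the range of $\epsilon$ for which it holds depend on the sequence $(a_i)$, as long as $|a_i|\le1$. For given $c,\alpha>0$, the convergence $R(\hat f)/R_0\to1$ is therefore uniform over all points $t_0$ with $R_0\ge c\epsilon^\alpha$. Also, with $a_i\equiv1$ the sums in (2) and (9) are the oracle risk and the excess risk for the $L_2[0,1]$ loss, so the same proof gives the factor $1+o(1)$ for that loss.
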